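\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\hat h}
\newcommand{\gap}{\operatorname{NE-gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{Fast Internal State-Based Policy Gradient Methods with Optimal Approximation Error for Partially Observable Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter concerns policy gradient learning of finite-state controllers in partially observable Markov potential games with information sharing. Yang and Doan bounded the average Nash gap of natural policy gradient, for $n$ agents and $T$ iterations, by $\mathcal O(\sqrt{Mn/(aT)})$ plus an approximation error of order $\sqrt{Mnd_b/a}$. Here $d_b$ is the belief error of the internal state, $1/M$ is the smallest visitation probability, and $a$ is the smallest probability of a greedy action. We give a gated variant whose expected average gap is at most $\widetilde{\mathcal O}(n/T)+12\phi_{\max}d_b/(1-\beta)^2$, where $\beta$ is the discount factor and $\phi_{\max}$ bounds the potential. Neither $a$ nor $M$ appears, and the method does not need to know $d_b$. For the unmodified algorithm, we reduce the approximation error to $4\phi_{\max}d_b/(1-\beta)^2$ and remove $n$ from the rate. Both guarantees allow a deviating agent to use the entire shared history. Finally, we show that the order $\phi_{\max}d_b/(1-\beta)^2$ is optimal. No finite-state controller does better in general, and doing better against finite-state deviations alone is NP-hard.
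\end{abstract}

\section{Introduction}
Agents that act on noisy local measurements need memory, and agents that coordinate need shared information. The common information approach \cite{Nayyar} describes both needs through a belief conditioned on everything that has been shared. Because the shared record grows with time, a practical controller keeps only a finite summary of it, called an internal state. Equilibria of a model built on such a summary are approximate equilibria of the original game \cite{LiuZhang,Sang}. The question here is how quickly, and how accurately, policy gradient methods find them without building that model.

For fully observed Markov potential games, natural policy gradient (NPG) reaches an $\epsilon$-Nash equilibrium (NE) in $\mathcal O(nM/(a\epsilon^2))$ iterations \cite{Zhang}. The factor $n$ was reduced to $\sqrt n$ in \cite{Alatur}, and can be avoided in static games with entropy regularization \cite{Cen}. An asymptotic $\mathcal O(1/\epsilon)$ bound holds under a suboptimality gap \cite{Sun}. A constant such as $a$ cannot simply be dropped, since multiplicative weights can take exponential time in common-reward games \cite{Anag}. Sequential best responses avoid these constants \cite{Song}, and \cite{Etesami} gives mismatch-free bounds under bandit feedback with an added transition-sensitivity term.

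Under partial observability, single-agent policy gradient has an error that is linear in the aggregation or inference error \cite{Russo,Cayci}. For games, Jordan and Kamgarpour \cite{Jordan} give a sample-based method that requires decoupled dynamics and a concentrability condition. The closest work is that of Yang and Doan \cite{YD}, who treat partially observable Markov potential games (POMPGs) with coupled dynamics and whose setting we adopt. Their approximation error is of order $\sqrt{Mnd_b/a}$. Since $M$ is at least the number of internal states, this bound can get worse when memory is added, even though $d_b$ decreases.

\noindent\textbf{Main Contributions.} We determine the approximation error of internal state methods up to a constant factor, and attain it at a nearly optimal rate in $T$. Theorem~\ref{thm:gated} shows that a gated NPG method has expected average gap $\widetilde{\mathcal O}(n/T)+\mathcal O(d_b)$, with no exploration assumption and no dependence on $a$, $M$ or the number of internal states. Theorem~\ref{thm:plain} shows that the algorithm of \cite{YD} itself has error $\mathcal O(d_b)$ and, with a larger learning rate, a rate free of $n$. Theorem~\ref{thm:lower} gives lower bounds that match the error in both $d_b$ and $1/(1-\beta)$. As in \cite{YD}, policy evaluation is exact, so we count iterations and not samples.

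\section{Problem Formulation}
\subsection{POMPGs with information sharing}
The game has agents $\mathcal N=\{1,\dots,n\}$, a finite state set $\mathcal X$, and finite observation and action sets $\mathcal Y_i$ and $\mathcal U_i$. At time $k$, agent $i$ observes $y_i^k\sim\Omega_i(\cdot|x^k)$, plays $u_i^k$ and earns $r_i(x^k,u^k)$. The next state is $x^{k+1}\sim P(\cdot|x^k,u^k)$. Each agent holds a local memory $m_i^k$ in a countable set and broadcasts a message $z_i^k$. Both $z_i^k$ and $m_i^{k+1}$ are fixed functions of $(m_i^k,y_i^k,u_i^k)$. The shared memory $c^k$ consists of the initial common information and the messages $z^0,\dots,z^{k-1}$. A policy of agent $i$ maps $(c^k,m_i^k,y_i^k)$ to a distribution on $\mathcal U_i$, and the agents randomize independently.

For $\beta\in(0,1)$ and a function $\phi$ of $(x,u)$, let
\[
J_i(\pi)=\E^\pi\sum_{k\ge0}\beta^kr_i(x^k,u^k),\qquad
\Phi(\pi)=\E^\pi\sum_{k\ge0}\beta^k\phi(x^k,u^k).
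\]
The game is a POMPG if $\phi$ can be chosen so that, for all agents and policies,
\begin{equation}\label{eq:pot}
J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi).
\end{equation}
After adding a constant we may assume $0\le\phi\le\phi_{\max}$ with $\phi_{\max}>0$. Put $B=\phi_{\max}/(1-\beta)$, so that $0\le\Phi\le B$.

\subsection{Finite Internal State-Based Policies}
The shared internal state $w^k$ is a finite-valued compression of $c^k$, updated by a fixed rule $w^{k+1}=\varphi(w^k,z^k)$. Actions that enter this rule are regarded as part of $z^k$. The local internal state $l_i^k$ is a finite-valued function of $m_i^k$. A finite-state controller (FSC) is a stationary policy $\pi_i(u_i|\hh_i)$, where $\hh_i=(w,l_i,y_i)$. We write $\Pi_i$ for the FSCs of agent $i$ and $\Pi=\prod_i\Pi_i$. Values of $\hh_i$ and $w$ that no policy can reach are discarded. The extended state $s^k=(x^k,y^k,m^k,w^k)$ is a controlled Markov chain and determines every $\hh_i^k$.

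Let $\Sigma_i\supseteq\Pi_i$ be the class of time-varying policies $\sigma^k(u_i|c^k,l_i^k,y_i^k)$, which use the uncompressed shared memory. When $l_i=m_i$, this is the class of all policies. For $\pi\in\Pi$ define
\[
\gap_i(\pi)=\sup_{\sigma\in\Sigma_i}J_i(\sigma,\pi_{-i})-J_i(\pi),\qquad \gap(\pi)=\max_i\gap_i(\pi).
\]
The equilibrium notion of \cite{YD} allows deviations in $\Pi_i$ only. We denote the corresponding gap by $\gap^\Pi$. Since $\gap^\Pi\le\gap$, all our upper bounds apply to it.

\section{Internal State Natural Policy Gradient}
For $\pi\in\Pi$, let $\bar V^\pi(s)$ be the expected discounted sum of $\phi$ from $s^0=s$. Let $\bar Q_i^\pi(s,u_i)$ be the same quantity when agent $i$ first plays $u_i$. Both lie in $[0,B]$. With $\bar A_i^\pi=\bar Q_i^\pi-\bar V^\pi$, telescoping gives the performance difference identity \cite{KL}
\begin{equation}\label{eq:pd}
\Phi(\sigma,\pi_{-i})-\Phi(\pi)=\sum_{k\ge0}\beta^k\,\E^\sigma\big[\bar A_i^\pi(s^k,u_i^k)\big],\qquad\sigma\in\Sigma_i,
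\end{equation}
where $\E^\sigma$ denotes expectation under $(\sigma,\pi_{-i})$.

We use softmax policies $\pi_i(u_i|\hh_i)\propto\exp(\theta_{\hh_i,u_i})$, which are exactly the FSCs with full support. Let $d^\pi(s)=(1-\beta)\sum_k\beta^k\Pr^\pi(s^k=s)$, and use the same symbol for its marginals and conditionals. A trajectory that is possible under some policy is possible under every softmax policy, so $d^\pi(\hh_i)>0$. Define
\[
Q_i^\pi(\hh_i,u_i)=\sum_sd^\pi(s|\hh_i)\bar Q_i^\pi(s,u_i),\qquad
V_i^\pi(\hh_i)=\sum_sd^\pi(s|\hh_i)\bar V^\pi(s),\qquad A_i^\pi=Q_i^\pi-V_i^\pi.
\]
Then $\sum_{u_i}\pi_i(u_i|\hh_i)A_i^\pi(\hh_i,u_i)=0$, and differentiating \eqref{eq:pd} at $\sigma=\pi_i$ gives
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial\theta_{\hh_i,u_i}}=\frac{d^\pi(\hh_i)\,\pi_i(u_i|\hh_i)\,A_i^\pi(\hh_i,u_i)}{1-\beta}.
\end{equation}
The same formula holds for $J_i$ with the advantage built from $r_i$. By \eqref{eq:pot} the two gradients agree, and therefore so do the two advantages. Agent $i$ can thus evaluate $A_i^\pi$ from its own reward. Preconditioning \eqref{eq:grad} by the pseudoinverse of agent $i$'s Fisher matrix gives the NPG step
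\begin{equation}\label{eq:npg}
\pi_i'(u_i|\hh_i)=\pi_i(u_i|\hh_i)\exp\Big(\frac{\eta A_i^\pi(\hh_i,u_i)}{1-\beta}\Big)\Big/g_i(\hh_i),
\end{equation}
where $g_i(\hh_i)$ normalizes. In the algorithm of \cite{YD}, which we call \emph{plain NPG}, all agents apply \eqref{eq:npg} simultaneously with a constant $\eta$.

Algorithm~\ref{alg:gated} uses the same step differently. Agents take turns, as in best-response schemes \cite{Nair,Song}, and the turns have random lengths drawn from a common seed. The active agent uses a large adaptive learning rate, as in \cite{Khod}. It keeps the step only at those shared internal states $w$ where the predicted gain, averaged over its private information, reaches a threshold $\lambda$. We call this test the \emph{gate}. Finally, it rejects any update that lowers its own return. Besides $A_i^\pi$, the agent uses its return $J_i$ and the marginal $d^\pi(\hh_i)$ that appears in its Fisher matrix.

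\begin{algorithm}[t]
\caption{Gated Internal State NPG}\label{alg:gated}
\DontPrintSemicolon
\KwInput{Softmax policy $\pi^0$ and number of iterations $T\ge3$}
Set $\tau=B/T$, $K=\lceil\log T/(1-\beta)\rceil$, $L=1+\lceil\log_2T\rceil$ and $\Lambda=\{2^j\tau:0\le j<L\}$\;
\For{$t=0$ \KwTo $T-1$}{
With probability $1/K$ (probability one if $t=0$), draw $(i,\lambda)$ uniformly from $\mathcal N\times\Lambda$. Otherwise keep the previous pair\;
Obtain $\tilde\pi_i$ from $\pi^t$ by \eqref{eq:npg} with $\eta=\frac{1-\beta}{\tau}\log\big(2/\min_{\hh_i,u_i}\pi_i^t(u_i|\hh_i)\big)$\;
For each $w$, compute $D(w)=\sum_{\hh_i,u_i}d^{\pi^t}(\hh_i|w)\,\tilde\pi_i(u_i|\hh_i)\,A_i^{\pi^t}(\hh_i,u_i)$\;
For each $\hh_i=(w,l_i,y_i)$, let $\hat\pi_i(\cdot|\hh_i)$ be $\tilde\pi_i(\cdot|\hh_i)$ if $D(w)\ge\lambda$, and $\pi_i^t(\cdot|\hh_i)$ otherwise\;
Set $\pi^{t+1}=(\hat\pi_i,\pi_{-i}^t)$ if $J_i(\hat\pi_i,\pi_{-i}^t)\ge J_i(\pi^t)$, and $\pi^{t+1}=\pi^t$ otherwise\;
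}
\KwOutput{Policies $\pi^0,\dots,\pi^{T-1}$}
\end{algorithm}

\section{Main Results}
As in \cite{YD}, let $b(\cdot|w)$ be the belief over $s$ attached to the shared internal state $w$. Its error is
\begin{equation}\label{eq:db}
d_b=\sup\big\|\Pr(s^k\in\cdot\,|\,c^k=c)-b(\cdot|w)\big\|_{\rm TV},
\end{equation}
where $w$ is the compression of $c$ and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. The supremum runs over all $i$ and $k$, all profiles in $\Sigma_i\times\Pi_{-i}$, and all $c$ of positive probability. The notation of \cite{YD} suppresses the policy. If posteriors do not depend on the policy, \eqref{eq:db} is their definition. Otherwise it makes explicit the uniformity they use when applying one $d_b$ to arbitrary pairs of policies.

For the iterates of plain NPG, define
\[
a=\inf_t\min_{i,\hh_i}\pi_i^t\big(\arg\max_{u_i}Q_i^{\pi^t}(\hh_i,u_i)\,\big|\,\hh_i\big),\qquad
M=\sup_t\max_{i,\hh_i}\frac1{d^{\pi^t}(\hh_i)}.
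\]
In \cite{YD}, the supremum defining $M$ is over all policies and is assumed finite. With the constant from its proof, \cite[Theorem~1]{YD} states that for $\eta=(1-\beta)^2/(2n\phi_{\max})$,
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\gap^\Pi(\pi^t)\le\sqrt{\frac{12Mn\phi_{\max}^2}{a(1-\beta)^3T}}+\varepsilon_{\rm FSC},\qquad
\varepsilon_{\rm FSC}=\frac{2\sqrt2\phi_{\max}}{1-\beta}\sqrt{d_b^2+\frac{3Mn\,d_b}{a(1-\beta)}}.
\end{equation}
Our first result improves both terms.

\begin{thm}\label{thm:gated}
In every POMPG and from every softmax policy $\pi^0$, Algorithm~\ref{alg:gated} satisfies
\begin{equation}\label{eq:main}
\E\Big[\frac1T\sum_{t=0}^{T-1}\gap(\pi^t)\Big]\le\frac{4nKL\,\phi_{\max}}{(1-\beta)T}+\frac{12\phi_{\max}d_b}{(1-\beta)^2},
\end{equation}
where the expectation is over the random turns. The first term is $\mathcal O\big(n\phi_{\max}\log^2T/((1-\beta)^2T)\big)$.
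\end{thm}

\begin{remark}
The second term of \eqref{eq:main} is at most $\frac{a}{2Mn}\,\varepsilon_{\rm FSC}^2/B$. The bound \eqref{eq:old} is informative only when $\varepsilon_{\rm FSC}\le B$, and in that range our error is smaller by a factor of at least $2Mn/a$. The dependence on $T$ is optimal up to logarithms, since $\pi^0$ alone contributes $\gap(\pi^0)/T$. We do not claim that the factor $n$ is optimal.
\end{remark}

Algorithm~\ref{alg:gated} needs a common schedule. The next result shows that an error linear in $d_b$ is already achieved by simultaneous, uncoordinated updates.

\begin{thm}\label{thm:plain}
Run plain NPG from a softmax policy with $0<\eta\le(1-\beta)^2/\phi_{\max}$. Then $\Phi(\pi^t)$ is nondecreasing. If $M<\infty$ and $a>0$, then
\begin{equation}\label{eq:plain}
\frac1T\sum_{t=0}^{T-1}\gap(\pi^t)\le\sqrt{\frac{2M\phi_{\max}}{a(1-\beta)\eta T}}+\frac{4\phi_{\max}d_b}{(1-\beta)^2}.
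\end{equation}
If $M<\infty$, then even when $a=0$ the iterates converge and $\limsup_t\gap(\pi^t)\le4\phi_{\max}d_b/(1-\beta)^2$.
\end{thm}

\begin{remark}
The learning rate of \cite{YD} is admissible, so \eqref{eq:plain} improves \eqref{eq:old} for the very same iterates. At the largest admissible rate, the first term is $\phi_{\max}\sqrt{2M/(a(1-\beta)^3T)}$, with no factor of $n$. In a fully observed game the second term is absent (see Lemma~\ref{lem:gap}), so this also removes the $\sqrt n$ from the iteration bound $\mathcal O(\sqrt nM/(a\epsilon^2))$ of \cite{Alatur}. Convergence of the iterates was shown for fully observed games with isolated fixed points in \cite{Fox}.
\end{remark}

\begin{thm}\label{thm:lower}
Fix $\beta\in(0,1)$, $\phi_{\max}>0$ and $0<d\le1-\beta$, and let $\varepsilon_d=\beta^3\phi_{\max}d/(1-\beta)^2$. The following hold among two-agent common-reward games with $d_b\le d$.
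\begin{enumerate}
\item[(a)] In some game, every $\pi\in\Pi$ has $\gap(\pi)\ge\varepsilon_d/8$.
\item[(b)] In some game, plain NPG from the uniform policy has $a=1$, $M<\infty$ and $\gap^\Pi(\pi^t)\ge\varepsilon_d/8$ for all $t$ and $\eta$.
\item[(c)] For rational $\beta,\phi_{\max},d$, it is NP-hard to find $\pi\in\Pi$ with $\gap^\Pi(\pi)\le\varepsilon_d/144$, even given the full model.
\end{enumerate}
\end{thm}

\begin{remark}
For $\beta\ge1/2$, these bounds match the errors in \eqref{eq:main} and \eqref{eq:plain} up to absolute constants. At $d=1-\beta$ they are already of the order of the trivial bound $B$. A maximizer of $\Phi$ over $\Pi$ has $\gap^\Pi=0$, so an obstruction for $\gap^\Pi$ that applies to all algorithms has to be computational, as in (c).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gated}}
Throughout, let $\delta=4Bd_b$ and $\langle f\rangle_w^\pi=\sum_sd^\pi(s|w)f(s)$. All lemmas are proved in the Appendix. The first says that an average predicted under the current policy remains accurate under any unilateral deviation.

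\begin{lem}\label{lem:transfer}
Let $\pi$ be a softmax policy, $\sigma\in\Sigma_i$, and $f$ a function of $s$ with values in $[-B,B]$. If $c^k=c$ has positive probability under $(\sigma,\pi_{-i})$ and has compression $w$, then
\[
\big|\E^\sigma[f(s^k)\,|\,c^k=c]-\langle f\rangle_w^\pi\big|\le\delta.
\]
\end{lem}

\begin{lem}\label{lem:turn}
Suppose that Algorithm~\ref{alg:gated} uses the same pair $(i,\lambda)$ in iterations $t,\dots,t+K-1$, and that $\lambda\ge\delta$. Then
\[
\Phi(\pi^{t+K})-\Phi(\pi^t)\ge\gap_i(\pi^t)-\beta^KB-\frac{\lambda+\tau+\delta}{1-\beta}.
\]
\end{lem}

\begin{remark}
Lemma~\ref{lem:turn} is the key step. Greedy updates with an inexact critic can lose a further factor $1/(1-\beta)$ \cite{Russo}. A safety margin is a known way to keep approximate dynamic programming monotone \cite{Sidford}. Here, however, $d_b$ does not control the critic at an individual $\hh_i$, and values at individual hidden states may decrease. Placing the gate at $w$ makes the values increase in expectation under every state distribution that a deviation can produce. This is enough to compare with a best response without a change of measure, which is why $M$ disappears.
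\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:gated}:}
The second term of \eqref{eq:main} equals $3\delta/(1-\beta)$ and $\gap\le B$, so we may assume $\delta\le B$. Since $\max\Lambda\ge B$, there is a smallest $\lambda^*\in\Lambda$ with $\lambda^*\ge\delta$. It satisfies $\lambda^*\le2\delta+\tau$. Also $\beta^KB\le B/T=\tau$. Hence
\[
\beta^KB+\frac{\lambda^*+\tau+\delta}{1-\beta}\le\bar\varepsilon:=\frac{3(\delta+\tau)}{1-\beta}.
\]

For the analysis, let the algorithm run for $K$ extra iterations. Let $i_t$ be the first agent attaining $\gap(\pi^t)$. Let $E_t$ be the event that a draw takes place at iteration $t$, that it returns $(i_t,\lambda^*)$, and that no draw takes place at iterations $t+1,\dots,t+K-1$. The randomness $\mathcal F_t$ used before iteration $t$ determines $\pi^t$, and
\begin{equation}\label{eq:prob}
\Pr(E_t\,|\,\mathcal F_t)\ge\frac1K\cdot\frac1{nL}\Big(1-\frac1K\Big)^{K-1}\ge\frac1{enKL}.
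\end{equation}

By \eqref{eq:pot} and the acceptance test, $\Phi(\pi^t)$ never decreases, whichever thresholds are drawn. Together with Lemma~\ref{lem:turn}, this shows that on $E_t$,
\[
\Phi(\pi^{t+K})-\Phi(\pi^t)\ge\big(\gap(\pi^t)-\bar\varepsilon\big)_+.
\]
If $E_t$ and $E_{t'}$ both occur with $t<t'$, then $t'\ge t+K$. These increments therefore come from disjoint blocks of iterations, and
\[
\sum_{t=0}^{T-1}\mathbf 1_{E_t}\big(\gap(\pi^t)-\bar\varepsilon\big)_+\le B.
\]
Taking expectations and using \eqref{eq:prob} gives
\[
\E\Big[\frac1T\sum_{t=0}^{T-1}\gap(\pi^t)\Big]\le\frac{enKLB}{T}+\frac{3B}{(1-\beta)T}+\frac{3\delta}{1-\beta}.
\]
For $T\ge3$ we have $L\ge3$ and $K\ge1/(1-\beta)$, so the middle term is at most $KLB/T$. Since $e+1<4$, \eqref{eq:main} follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:plain}}
Write $\Var_i^\pi(\hh_i)=\sum_{u_i}\pi_i(u_i|\hh_i)A_i^\pi(\hh_i,u_i)^2$. The next lemma is our counterpart of \cite[Lemma~2]{YD} for the class $\Sigma_i$.

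\begin{lem}\label{lem:gap}
Every softmax policy $\pi$ satisfies
\[
\gap(\pi)\le\frac1{1-\beta}\Big(\max_{i,\hh_i,u_i}A_i^\pi(\hh_i,u_i)+\delta\Big).
\]
If each $\hh_i$ determines $s$, the term $\delta$ can be omitted.
\end{lem}

\begin{lem}\label{lem:ascent}
Suppose all agents apply \eqref{eq:npg} to a softmax policy $\pi$, with $0<\eta\le(1-\beta)^2/\phi_{\max}$. Then
\[
\Phi(\pi')-\Phi(\pi)\ge\frac{\eta}{2(1-\beta)^2}\sum_{i,\hh_i}d^\pi(\hh_i)\Var_i^\pi(\hh_i).
\]
\end{lem}

\begin{remark}
The analysis of \cite{YD} loses a multiple of $d_b$ in the potential at every iteration, which produces the square root in $\varepsilon_{\rm FSC}$. Lemma~\ref{lem:ascent} has no such loss. Its proof starts from the likelihood-ratio bound behind expectation-maximization for control \cite{Dayan}. That bound was applied to decentralized controllers in \cite{Kumar} and to single-agent softmax updates in \cite{Vaswani}.
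\end{remark}

\begin{lem}\label{lem:limit}
If $0<\eta\le(1-\beta)^2/\phi_{\max}$ and $M<\infty$, then the iterates of plain NPG converge and $\max_{i,\hh_i,u_i}A_i^{\pi^t}(\hh_i,u_i)\to0$.
\end{lem}

\noindent\textbf{Proof of Theorem~\ref{thm:plain}:}
Monotonicity follows from Lemma~\ref{lem:ascent}. With $v_t=\sum_{i,\hh_i}\Var_i^{\pi^t}(\hh_i)$, the same lemma gives
\begin{equation}\label{eq:vt}
\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\frac{\eta\,v_t}{2(1-\beta)^2M},\qquad\text{and hence}\qquad
\sum_{t\ge0}v_t\le\frac{2(1-\beta)M\phi_{\max}}{\eta}.
\end{equation}
Keeping only the greedy actions in the variance shows that $v_t\ge a\,(\max_{i,\hh_i,u_i}A_i^{\pi^t}(\hh_i,u_i))^2$. By Lemma~\ref{lem:gap},
\[
\gap(\pi^t)\le\frac{\sqrt{v_t/a}+\delta}{1-\beta}.
\]
Averaging over $t$ and applying the Cauchy--Schwarz inequality with \eqref{eq:vt} proves \eqref{eq:plain}. The last assertion follows from Lemmas~\ref{lem:gap} and~\ref{lem:limit}.\hfill$\blacksquare$

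\subsection{Proof of Theorem~\ref{thm:lower}}
We hide a two-step test at a random time. Encoding a combinatorial problem in a memoryless policy is a classical device \cite{Littman}. The random time is what keeps $d_b$ small.

\emph{The games.} Let $p=d/3$. Take a loopless multigraph with nonempty edge set $\mathcal E$, and orient its edges arbitrarily. The state consists of a phase and a fair coin that is tossed afresh at every step. The initial phase is \textsf{idle}, and the phase evolves as follows.
\begin{itemize}
\item From \textsf{idle} it moves, with probability $p$, to $(1,v,v')$ for a uniformly chosen $(v,v')\in\mathcal E$. Otherwise it stays.
\item From $(1,v,v')$ it moves to $(2,v,v',o)$. The stored bit $o$ is agent 1's current action in Game A, and the current coin in Game B.
\item From $(2,v,v',o)$ it moves to \textsf{win} if agent 1's action differs from $o$, and to \textsf{lose} otherwise. Both are absorbing.
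\end{itemize}
The common reward $\phi$ is $\phi_{\max}$ in \textsf{win} and zero elsewhere. Agent 1 has actions $\{0,1\}$ and shares nothing. It observes $v$ in phase $(1,v,v')$, $v'$ in phase $(2,v,v',o)$, and a blank otherwise. Agent 2 has one action. It observes and shares the coin and the status, which is \textsf{win}, \textsf{lose} or \textsf{running}. Local memories are empty, and $w^k$ is the status at time $k-1$, with $w^0=\textsf{running}$.

\emph{The belief error.} Let $b(\cdot|w)$ be any mixture of the posteriors in \eqref{eq:db} that have compression $w$. If $w$ is \textsf{win} or \textsf{lose}, these posteriors all coincide. Let $N\ge1$ be the first time the phase is not \textsf{idle}. It is geometric with parameter $p$ under every policy, and is independent of the coins. The event $w^k=\textsf{running}$ equals $\{N>k-3\}$. Given any such $c^k$, the phase at time $k$ is thus \textsf{idle} with probability at least $(1-p)^3\ge1-d$, and in that case $s^k$ has one fixed law. Any two of these posteriors are therefore within distance $d$, so $d_b\le d$.

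\emph{The return.} The test is decided at time $N+2$. A policy that passes with probability $\rho$, regardless of $N$, has return $\rho C$, where
\[
C=B\,\E[\beta^{N+2}]=\frac{\beta^3pB}{1-\beta+\beta p}\ge\frac{\varepsilon_d}4.
\]
The inequality uses $p\le(1-\beta)/3$.

(a) In Game B, the action of an FSC is independent of the stored coin, so $\rho=1/2$. That coin is recorded in $c^{N+1}$, so some policy in $\Sigma_1$ has $\rho=1$. The gap is at least $C/2$.

(b) In Game A, let $q_v$ be the probability that an FSC plays $1$ on observing $v$. Its return is $C\cut(q)$, where
\[
\cut(q)=\frac1{|\mathcal E|}\sum_{(v,v')\in\mathcal E}\big(q_v(1-q_{v'})+q_{v'}(1-q_v)\big).
\]
Take a single edge. The gradient vanishes at the uniform policy, so all advantages vanish by \eqref{eq:grad}. Plain NPG never moves, whence $a=1$ and $M<\infty$. The return is $C/2$, while the FSC $(q_v,q_{v'})=(0,1)$ earns $C$.

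(c) The function $\cut$ is multilinear, so any $q$ can be rounded coordinate by coordinate to a cut of at least the same value. Its maximum $\rho^*\ge1/2$ is thus the largest fraction of edges in a cut, and in Game A we have $\gap^\Pi=C(\rho^*-\cut(q))$. A gap of at most $\varepsilon_d/144\le C/36$ yields a cut of value at least $\rho^*-1/36\ge\frac{17}{18}\rho^*$. The game has size polynomial in the graph, and approximating MAX-CUT within any constant ratio above $16/17$ is NP-hard \cite{Hastad}. Since $17/18>16/17$, the claim follows.\hfill$\blacksquare$

\section{Example}
We illustrate the bounds analytically for finite windows. Suppose that $z_i^k=(y_i^k,u_i^k)$, that local memories and $c^0$ are empty, and that $w^k$ lists the last $\min(k,t_w)$ joint messages. Then $\Sigma_i$ contains every history-dependent policy of agent $i$.

\begin{cor}
Suppose that $P(x'|x,u)\ge\kappa P(x'|\tilde x,u)$ for all $x,\tilde x,x',u$ and some $\kappa\in(0,1)$. Let $0<\epsilon\le B$ and $t_w\ge\kappa^{-2}\log\big(24\phi_{\max}/((1-\beta)^2\epsilon)\big)$. Then Algorithm~\ref{alg:gated} achieves expected average gap at most $\epsilon$, against all history-dependent deviations, with $T=\widetilde{\mathcal O}\big(n\phi_{\max}/((1-\beta)^2\epsilon)\big)$.
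\end{cor}

\noindent\textbf{Proof:}
We use the standard forgetting argument for hidden Markov models. The action probabilities are functions of $c^k$, so they cancel in Bayes' rule. Given $c^k$, the sequence $x^0,\dots,x^k$ is a Markov chain with kernels $R_j(x,x')\propto P(x'|x,u^j)G_j(x')$. Here $G_j(x')$ is the likelihood of $y^{j+1},\dots,y^{k-1}$ under the recorded actions when $x^{j+1}=x'$, and $G_{k-1}=1$.

Applying the hypothesis to both the numerator and the normalizer gives $R_j(x,\cdot)\ge\kappa^2R_j(\tilde x,\cdot)$. Each kernel therefore contracts total variation by the factor $1-\kappa^2$. For $k\ge t_w$, the last $t_w$ kernels depend only on $w^k$. For $k<t_w$, $w^k$ determines $c^k$. Hence any two posteriors with the same compression are within $(1-\kappa^2)^{t_w}$. Taking $b(\cdot|w)$ to be a mixture of them gives $d_b\le(1-\kappa^2)^{t_w}$. The second term of \eqref{eq:main} is then at most $\epsilon/2$, and so is the first for $T$ of the stated order.\hfill$\blacksquare$

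\noindent\textbf{Main Observations.} A longer window enlarges the table that each iteration updates, but it does not increase the number of iterations. In contrast, $M\ge|\mathcal U|^{t_w}$ in this example, where $\mathcal U$ is the joint action set, because every action window is reachable. Inserting the same estimate of $d_b$ into \eqref{eq:old} gives a bound of order at least $(|\mathcal U|(1-\kappa^2))^{t_w/2}$. That bound does not tend to zero once $|\mathcal U|(1-\kappa^2)\ge1$, whereas the errors in Theorems~\ref{thm:gated} and~\ref{thm:plain} decay geometrically for every $\kappa>0$.

\section{Appendix}
For a decision rule $\gamma(u_i|\hh_i)$ of agent $i$, write $\bar A_\gamma(s)=\sum_{u_i}\gamma(u_i|\hh_i)\bar A_i^\pi(s,u_i)$. Both $\bar A_\gamma$ and $\bar A_\gamma-\bar A_{\gamma'}$ are differences of two averages of $\bar Q_i^\pi$, so they take values in $[-B,B]$. Since $w$ is a component of $\hh_i$,
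\begin{equation}\label{eq:tower}
\langle\bar A_\gamma\rangle_w^\pi=\sum_{\hh_i,u_i}d^\pi(\hh_i|w)\,\gamma(u_i|\hh_i)\,A_i^\pi(\hh_i,u_i).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:transfer}}
The distribution $d^\pi(\cdot|w)$ is a mixture of the posteriors $\Pr^\pi(s^j\in\cdot\,|\,c^j=c')$, over the times $j$ and the histories $c'$ with compression $w$. By \eqref{eq:db} and convexity, it lies within $d_b$ of $b(\cdot|w)$. So does the posterior given $c^k=c$ under $(\sigma,\pi_{-i})$. These two distributions are thus within $2d_b$ of each other. The range of $f$ has length at most $2B$, so the expectations differ by at most $4Bd_b$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:turn}}
Consider one of the $K$ iterations, with current policy $\pi$ and candidate $\pi'=(\hat\pi_i,\pi_{-i})$. Both have full support. Let $f=\bar A_{\hat\pi_i}$.

\emph{Step 1: the proposal is nearly greedy.} Fix $\hh_i$, omit it from the notation, and let $\alpha=\eta/(1-\beta)$. By \eqref{eq:npg},
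\[
\sum_{u_i}\tilde\pi_i(u_i)A_i^\pi(u_i)=\frac{\mathrm{KL}(\tilde\pi_i\|\pi_i)+\log g_i}{\alpha}
\ge\max_{u_i}A_i^\pi(u_i)+\frac{\log\min_{u_i}\pi_i(u_i)}\alpha
\ge\max_{u_i}A_i^\pi(u_i)-\tau.
\]
By \eqref{eq:tower}, every rule $\gamma$ therefore satisfies $\langle\bar A_\gamma\rangle_w^\pi\le D(w)+\tau$. If $D(w)\ge\lambda$, then $\langle f\rangle_w^\pi=D(w)$. If $D(w)<\lambda$, then $f(s)=0$ at every $s$ with shared component $w$. In both cases,
\begin{equation}\label{eq:near}
\langle\bar A_\gamma-f\rangle_w^\pi\le\lambda+\tau.
\end{equation}

\emph{Step 2: the candidate does no harm along any deviation.} We claim that
\begin{equation}\label{eq:pos}
\E^\sigma[f(s^k)]\ge0\qquad\text{for all }\sigma\in\Sigma_i\text{ and }k\ge0.
\end{equation}
Condition on $c^k$. If $D(w^k)<\lambda$, then $f(s^k)=0$. Otherwise Lemma~\ref{lem:transfer} bounds the conditional expectation from below by $\lambda-\delta\ge0$. This proves \eqref{eq:pos}. Taking $\sigma=\hat\pi_i$ in \eqref{eq:pd} now gives $\Phi(\pi')\ge\Phi(\pi)$, so the candidate is accepted.

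Fix $\sigma\in\Sigma_i$ and $k$. Let $\sigma'\in\Sigma_i$ follow $\sigma$ before time $k$ and $\hat\pi_i$ from time $k$ on. The identity \eqref{eq:pd}, started at $s$, reads $\bar V^{\pi'}(s)-\bar V^\pi(s)=\sum_j\beta^j\E^{\pi'}[f(s^j)\,|\,s^0=s]$. By the Markov property,
\begin{equation}\label{eq:splice}
\E^\sigma\big[\bar V^{\pi'}(s^k)-\bar V^\pi(s^k)\big]=\sum_{j\ge0}\beta^j\,\E^{\sigma'}[f(s^{k+j})]\ge\E^\sigma[f(s^k)].
\end{equation}
The inequality applies \eqref{eq:pos} to $\sigma'$ for $j\ge1$, and uses that $s^k$ has the same law under $\sigma$ and $\sigma'$.

\emph{Step 3: a Bellman inequality.} Given $c^k=c$, agent $i$ acts by the rule $\gamma=\sigma^k(\cdot|c,\cdot)$. Apply Lemma~\ref{lem:transfer} to $\bar A_\gamma-f$, use \eqref{eq:near}, and average over $c$. With $\varepsilon=\lambda+\tau+\delta$, this gives
\[
\E^\sigma[f(s^k)]\ge\E^\sigma[\bar A_i^\pi(s^k,u_i^k)]-\varepsilon.
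\]
Combining this with \eqref{eq:splice} and the definition of $\bar A_i^\pi$, we obtain
\begin{equation}\label{eq:bell}
\E^\sigma\big[\bar V^{\pi'}(s^k)\big]\ge\E^\sigma\big[\phi(x^k,u^k)+\beta\bar V^\pi(s^{k+1})\big]-\varepsilon.
\end{equation}

\emph{Step 4: iteration.} The policy $\pi_{-i}$ does not change during the $K$ iterations, so neither does $\E^\sigma$. Apply \eqref{eq:bell} with $(\pi,\pi')=(\pi^{t+K-k-1},\pi^{t+K-k})$ for $k=0,\dots,K-1$. Multiplying by $\beta^k$ and summing gives
\[
\Phi(\pi^{t+K})\ge\E^\sigma\Big[\sum_{k<K}\beta^k\phi(x^k,u^k)+\beta^K\bar V^{\pi^t}(s^K)\Big]-\frac\varepsilon{1-\beta}
\ge\Phi(\sigma,\pi_{-i}^t)-\beta^KB-\frac\varepsilon{1-\beta}.
\]
Subtract $\Phi(\pi^t)$, use \eqref{eq:pot}, and take the supremum over $\sigma$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:gap}}
Fix $\sigma\in\Sigma_i$, condition on $c^k=c$, and let $\gamma=\sigma^k(\cdot|c,\cdot)$. By Lemma~\ref{lem:transfer} and \eqref{eq:tower},
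\[
\E^\sigma[\bar A_i^\pi(s^k,u_i^k)\,|\,c^k=c]\le\langle\bar A_\gamma\rangle_w^\pi+\delta\le\max_{\hh_i,u_i}A_i^\pi(\hh_i,u_i)+\delta.
\]
Substitute this into \eqref{eq:pd} and use \eqref{eq:pot}. If $\hh_i$ determines $s$, then $\bar A_i^\pi(s,u_i)=A_i^\pi(\hh_i,u_i)$, and \eqref{eq:pd} gives the bound without $\delta$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:ascent}}
Let $\ell_i(\hh_i,u_i)=\log\big(\pi_i'(u_i|\hh_i)/\pi_i(u_i|\hh_i)\big)$, which is a bounded function, and let $S^k=\sum_{j\le k}\sum_i\ell_i(\hh_i^j,u_i^j)$. The likelihood ratio of $\pi'$ to $\pi$ on trajectories up to time $k$ is $\exp(S^k)$. Since $\phi\ge0$ and $e^z-1\ge z$,
\begin{align}
\Phi(\pi')-\Phi(\pi)&=\sum_k\beta^k\,\E^\pi\big[\phi(x^k,u^k)(e^{S^k}-1)\big]
\ge\sum_k\beta^k\,\E^\pi\big[\phi(x^k,u^k)S^k\big]\nonumber\\
&=\sum_i\sum_j\beta^j\,\E^\pi\big[\ell_i(\hh_i^j,u_i^j)\,\bar Q_i^\pi(s^j,u_i^j)\big]\nonumber\\
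&=\frac1{1-\beta}\sum_{i,\hh_i}d^\pi(\hh_i)\sum_{u_i}\pi_i(u_i|\hh_i)\,Q_i^\pi(\hh_i,u_i)\,\ell_i(\hh_i,u_i).\label{eq:em}
\end{align}
The sums may be exchanged because $\sum_k(k+1)\beta^k<\infty$.

Fix $i$ and $\hh_i$, omit them from the notation, and let $\alpha=\eta/(1-\beta)\le1/B$. We have $Q=V+A$ and $\ell=\alpha A-\log g$, and $A$ has mean zero under $\pi$. The inner sum in \eqref{eq:em} therefore equals $\alpha\Var-V\log g$. It remains to prove that $V\log g\le\alpha\Var/2$, which is trivial if $V=0$.

Suppose that $V>0$. Then $\alpha A\le\alpha(B-V)\le z_0:=1-\alpha V$, and $z_0\in[0,1)$. The function $\psi(z)=(e^z-1-z)/z^2=\int_0^1(1-r)e^{rz}\,dr$ is increasing on $\mathbb R$, and
\[
\psi(z_0)=\sum_{j\ge0}\frac{z_0^j}{(j+2)!}\le\frac1{2(1-z_0)}=\frac1{2\alpha V}.
\]
Consequently,
\[
\log g\le g-1=\sum_u\pi(u)\,\psi(\alpha A(u))\,\alpha^2A(u)^2\le\frac{\alpha\Var}{2V},
\]
as required.\hfill$\blacksquare$

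\subsection{Proof of Lemma~\ref{lem:limit}}
We follow the argument of \cite{Absil} in square-root coordinates. Let $q^t$ have entries $\sqrt{\pi_i^t(u_i|\hh_i)}$. Let $F(q)$ be the potential of the FSC $\pi_i(u_i|\hh_i)=q_{\hh_i,u_i}^2/\|q_{\hh_i}\|^2$, defined when every block $q_{\hh_i}$ is nonzero.

The term $\E^\pi\phi(x^k,u^k)$ is a polynomial in the entries of $\pi$. For complex entries, its modulus is at most $\phi_{\max}\big(\max_{i,\hh_i}\sum_{u_i}|\pi_i(u_i|\hh_i)|\big)^{n(k+1)}$. The series for $\Phi$ therefore converges uniformly on a complex neighborhood of $\Pi$, and $F$ is real analytic.

By \eqref{eq:grad}, the partial derivatives of $F$ at $q^t$ are $2q_{\hh_i,u_i}^t\,d^{\pi^t}(\hh_i)A_i^{\pi^t}(\hh_i,u_i)/(1-\beta)$. Hence $\|\nabla F(q^t)\|\le2\sqrt{v_t}/(1-\beta)$, with $v_t$ as in \eqref{eq:vt}. In the notation of the previous proof, each block satisfies
\[
\|q_{\hh_i}^{t+1}-q_{\hh_i}^t\|^2=2-2\sum_u\pi(u)\,e^{(\alpha A(u)-\log g)/2}\le2-2e^{-(\log g)/2}\le\log g\le\alpha^2\Var.
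\]
Here we used Jensen's inequality, and then $\alpha A\le1$ and $\psi(1)<1$. Thus $\|q^{t+1}-q^t\|\le\alpha\sqrt{v_t}$, and \eqref{eq:vt} yields
\begin{equation}\label{eq:angle}
F(q^{t+1})-F(q^t)\ge\frac1{4M}\,\|\nabla F(q^t)\|\,\|q^{t+1}-q^t\|.
\end{equation}

The points $q^t$ lie in a product of unit spheres, so they have an accumulation point $q^*$. Then $\Delta_t=F(q^*)-F(q^t)$ decreases to zero. If some $\Delta_t=0$, then $v_t=0$ and the sequence is constant from that time on. Suppose instead that all $\Delta_t>0$. The {\L}ojasiewicz inequality for analytic functions (see \cite{Absil}) provides $\vartheta\in(0,1)$, $C_0>0$ and a ball around $q^*$ on which $|F(q)-F(q^*)|^\vartheta\le C_0\|\nabla F(q)\|$. Whenever $q^t$ is in this ball, concavity and \eqref{eq:angle} give
\[
\Delta_t^{1-\vartheta}-\Delta_{t+1}^{1-\vartheta}\ge(1-\vartheta)\Delta_t^{-\vartheta}(\Delta_t-\Delta_{t+1})\ge\frac{1-\vartheta}{4MC_0}\,\|q^{t+1}-q^t\|.
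\]
Choose $t$ so that $\|q^t-q^*\|+4MC_0\Delta_t^{1-\vartheta}/(1-\vartheta)$ is smaller than the radius of the ball. By induction, the sequence stays in the ball from then on and has finite length. Hence $\pi^t$ converges.

The functions $d^\pi(\hh_i)$ and $d^\pi(\hh_i)A_i^\pi(\hh_i,u_i)$ are uniform limits of polynomials on $\Pi$, and $d^{\pi^t}(\hh_i)\ge1/M$. Each $A_i^{\pi^t}(\hh_i,u_i)$ therefore converges. The normalizers satisfy $0\le\log g\le\alpha^2v_t\to0$. If some advantage had a positive limit, \eqref{eq:npg} would force $\log\pi_i^t(u_i|\hh_i)\to+\infty$, which is impossible. All the limits are thus nonpositive. The largest advantage is always nonnegative, so it tends to zero.\hfill$\blacksquare$

\end{document}
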